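# Sound Markov Abstractions with Optimal Rate for the Sampling Behaviour of Stochastic Linear PETC with Threshold Triggers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delimpaltadakis, Laurenti and Mazo bound expected rewards on the sampling behaviour of stochastic linear periodic event-triggered control (PETC) with an interval Markov chain (IMC) built on a partition. With $m$ states in dimension $n$, the gap between such bounds is at least of order $m^{-1/n}$ for some Lipschitz reward. For the same systems (controllable noise, $\infty$-norm threshold trigger), we construct an abstraction with at most $m$ states that is sound for all bounded Borel rewards and has gap $O((\log m)^{2n-2}/m)$ at each fixed horizon. If the loop sampled at the checking period is Schur stable, the estimate for average rewards is uniform in the horizon. We also treat triggers that test blocks of coordinates in the Euclidean norm, where the largest block determines the exponent. If at least two intersampling times are allowed, our rates are optimal, logarithms included, among IMCs that are labelled with sets or measures and are sound for all bounded functions of two consecutive samples. All constants depend on the system.

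## 1 Introduction

Event-triggered control (ETC) saves communication by transmitting a measurement only when the state has moved far enough from the last transmitted one [3]. The resulting traffic is irregular. To certify a design, or to share a network between several loops, one needs guaranteed and accurate estimates of its statistics.

Two lines of work provide such estimates. Analytic approaches exploit special structure, such as deadbeat control [4]. Abstraction-based approaches replace the loop by a finite model, as in [5] for deterministic systems. For stochastic linear PETC, the abstraction approach is due to Delimpaltadakis, Laurenti and Mazo [1, 2]. Their main result [1, Theorem 4.1] states that an IMC built on a partition bounds expected cumulative, average and multiplicative rewards from both sides. It does not estimate the gap between the bounds. As Remark 1 below shows, with $m$ states this gap is at least of order $m^{-1/n}$ in the worst case, and the bounds on average rewards become trivial as the horizon grows.

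The accuracy of abstractions has been studied outside ETC. For Lipschitz transition densities, [6] gives errors proportional to the cell diameter, and higher-order schemes under further smoothness. Gracia and Lahijanian [7] prove asymptotic convergence of set-valued abstractions over finite horizons. Product structure is used to reduce memory in [8], and mixtures with total-variation guarantees appear in [9]. Lower bounds on abstraction size for deterministic dynamics are given in [10], and certificates for long-run averages of countable chains in [11]. We know of no result that determines the attainable gap for stochastic PETC. Its transition density jumps across the boundary of the triggering set, and this boundary moves with the last sample.

In this work we label most abstract states with probability measures, whose supports overlap. We write the transition kernel exactly as a countable mixture and keep only its heaviest components. Since the triggering set is a product, these components are long, thin boxes, and few of them are needed. The discarded probability goes to states at which nothing is assumed about the reward. For stable loops it returns from there, which keeps the bounds tight over long horizons.

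For the systems of Assumption 1, which include those of [1], our contributions are:

- An abstraction that is sound for every bounded Borel function of a finite path, with an explicit rate (Theorem 4.2). In the setting of [1] the rate at a fixed horizon is $(\log m)^{2n-2}/m$.
- A horizon-independent estimate for average rewards when the periodically sampled loop is Schur stable (Corollary 4.3), and a proof that labelled IMCs need this condition (Proposition 4.5).
- Matching lower bounds for labelled IMCs when at least two intersampling times are allowed (Theorem 4.4). They show that the improvement is available for the $\infty$-norm trigger but not for the Euclidean one.

Several ingredients are borrowed. Li and El Gamal [12] use dyadic decompositions to make continuous random variables conditionally independent. Our truncation follows the idea of sparse grids [13], and the main lower bound is a bilinear approximation estimate in the tradition of [14]. States that stand for conditional laws go back to Rogers and Pitman [15], and the return mechanism is a form of Nummelin's splitting [16].

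## 2 Preliminaries

### 2.1 Notation

We write $\mathbb N_{[a,b]}$ for the integers in $[a,b]$, $|x|$ for the $\ell_1$-norm and $|x|_2$ for the Euclidean norm. For $z\in\mathbb Z^n$, let $\square_z=z+[0,1)^n$. A dyadic cube of level $l\ge0$ is a set $2^{-l}\square_z$, in the relevant dimension. The integral of $f$ against $\nu$ is $\nu(f)$. A matrix is Schur if its spectral radius is below one.

The letter $C$ denotes positive constants that may change from line to line. These, and the constants implied by $\lesssim,\gtrsim,\asymp$, depend only on the system and the set of initial conditions.

### 2.2 Rewards over Paths

Paths are sequences $\omega=(y_0,\dots,y_N)$ in $Q=\mathbb R^n\times\mathbb N_{[0,\bar k]}$, where $\bar k$ is the maximum intersampling time. A Borel reward $R:Q\to[0,R_{\max}]$ and a discount $\gamma\in[0,1]$ define

$$g_{\mathrm{cum},N}=\sum_{i=0}^N\gamma^iR(y_i),\qquad g_{\mathrm{avg},N}=\frac1{N+1}\sum_{i=0}^NR(y_i),\qquad g_{\mathrm{mul},N}=\prod_{i=0}^NR(y_i).$$

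For bounded Borel $g:Q^{N+1}\to\mathbb R$, let $\Delta_i(g)$ be the supremum of $|g(\omega)-g(\omega')|$ over paths that differ only at position $i$. For the three functions above, $\Delta_i$ is at most $\gamma^iR_{\max}$, $R_{\max}/(N+1)$ and $R_{\max}^{N+1}$, respectively.

### 2.3 Labelled Interval Markov Chains

An IMC has finitely many states and bounds $\check P\le\hat P$ on its transition probabilities, with at least one feasible distribution at each state. An adversary $\pi$ picks a feasible distribution at each step, as a function of the path so far.

**Definition 2.1.** A *labelled IMC* is an IMC with an initial state $q_0$ in which every state $q$ is one of the following:

- a *measure state*, labelled with a probability measure $\nu_q$ on $Q$;
- a *set state*, labelled with a Borel subset of $Q$ that has at least two points.

A singleton label is regarded as a Dirac measure. The IMC of [1] is a labelled IMC whose labels are sets.

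Given $g$ and an abstract path $(q_0,\dots,q_N)$, define $\underline g(q_0,\dots,q_N)$ in two steps. First take the infimum of $g$ over the entries at set states, each ranging over its label. Then integrate the other entries independently against their measures. The infimum is universally measurable, so the integral is defined. Define $\overline g$ in the same way with a supremum.

For the three functions of Section 2.2, $\underline g$ and $\overline g$ are the corresponding functions of state rewards $\underline R,\overline R$. Both rewards equal $\nu_q(R)$ at a measure state. At a set state they are the infimum and supremum of $R$ over the label.

**Definition 2.2.** A labelled IMC is *sound* for $g$ if

$$\inf_\pi \mathrm E^{q_0}_\pi[\underline g]\ \le\ \mathrm E^{y_0}[g(\omega)]\ \le\ \sup_\pi \mathrm E^{q_0}_\pi[\overline g].\tag{1}$$

The middle expectation refers to the sampling behaviour defined below. The *gap* for $g$ is the difference between the outer terms.

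## 3 The Sampling Behaviour: Framework and Problem Statement

### 3.1 Linear Stochastic PETC Systems

Between sampling times, the state $\zeta(t)\in\mathbb R^n$ obeys

$$d\zeta(t)=A\zeta(t)\,dt+BK\zeta(t_i)\,dt+B_w\,dW(t),\qquad t\in[t_i,t_{i+1}),$$

where $W$ is a Wiener process. We scale time so that the checking period is one. The intersampling time $\tau=t_{i+1}-t_i$ is the first integer $k\ge1$ with $\zeta(t_i+k)-\zeta(t_i)\notin\Phi$, capped at $\bar k$.

**Assumption 1.**

1. The pair $(A,B_w)$ is controllable.
2. $\Phi=\prod_j\Phi_j$, where $\Phi_j\subset\mathbb R^{d_j}$ is the closed Euclidean ball of radius $\epsilon_j>0$ about the origin, and $\sum_jd_j=n$.

Each block can be viewed as a sensor that tests its own error. Put $d=\max_jd_j$ and $J=\{j:d_j=d\}$, and let $b$ be the number of blocks in $J$. The $\infty$-norm trigger of [1] has $d=1$, $b=n$. The Euclidean trigger has $d=n$, $b=1$.

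### 3.2 The Transition Kernel

The sampling behaviour is the Markov chain $y_i=(x_i,s_i)$ on $Q$, with $x_i=\zeta(t_i)$ and $s_i=t_i-t_{i-1}$ for $i\ge1$. Define

$$F=e^A,\qquad D=\int_0^1e^{At}dt\,(A+BK),\qquad M=I_n+D,\qquad \Sigma=\int_0^1e^{At}B_wB_w^\top e^{A^\top t}dt.$$

Thus $M$ is the closed-loop matrix under periodic sampling at the checking period. Controllability makes $\Sigma$ positive definite. Let $\varphi$ be the density of $\mathcal N(0,\Sigma)$.

After a sample $x$, the errors $e_k=\zeta(t_i+k)-x$ satisfy $e_0=0$ and $e_k=Fe_{k-1}+Dx+w_k$, with independent $w_k\sim\mathcal N(0,\Sigma)$. The next sample is therefore

$$x'=Mx+Fe_{\tau-1}+w_\tau,\qquad e_{\tau-1}\in\Phi.\tag{2}$$

Put $E_s=\mathbb R^n\setminus\Phi$ for $1\le s<\bar k$, and $E_{\bar k}=\mathbb R^n$. The transition kernel is $T(x,dx'\times\{s\})=\kappa_s(x,x')\mathbf 1_{E_s}(x'-x)\,dx'$, where

$$\kappa_s(x,x')=\int_{\Phi^{s-1}}\varphi(x'-Mx-Fe_{s-1})\prod_{k=1}^{s-1}\varphi(e_k-Fe_{k-1}-Dx)\,de_1\cdots de_{s-1}.\tag{3}$$

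In particular $\kappa_1(x,x')=\varphi(x'-Mx)$. As $\Phi$ is bounded and has positive volume, each $\kappa_s$ is smooth and

$$e^{-C(1+|x|^2+|x'|^2)}\le\kappa_s(x,x')\lesssim e^{-|x'-Mx|^2/C}.\tag{4}$$

Fix a norm and a number $\lambda>0$ with $\|Mx\|\le\lambda\|x\|$, taking $\lambda<1$ if $M$ is Schur. Realize the chain with a fresh copy of $(w_1,\dots,w_{\bar k})$ at each step. By (2),

$$\|x_{i+1}-Mx_i\|\le Z_i,\tag{5}$$

where the $Z_i$ are independent copies of $Z=\max_{e\in\Phi}\|Fe\|+\sum_{k\le\bar k}\|w_k\|$. All exponential moments of $Z$ are finite.

### 3.3 Problem Statement

Given a compact set $X\subset\mathbb R^n$ of initial states and a budget $m$, construct a labelled IMC with at most $m$ states that is sound for all bounded Borel rewards and all horizons. Determine how fast its gap can decrease with $m$.

The answer involves the rate

$$\delta(m)=m^{-1/d}(\log m)^{(b-1)(1+1/d)}\quad(m\ge2),\qquad\delta(0)=\delta(1)=1.$$

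## 4 IMCs Built from a Decomposition of the Kernel

### 4.1 Decomposing the Kernel

We separate the variables $x\in\square_z$ and $x'\in\square_{z'}$, first in $\kappa_s$ and then in the indicator.

Choose $\Lambda>0$, independent of $z$, such that

$$t(x,e):=\Sigma^{-1}\big(M(x-z)+Fe\big)+\Lambda\mathbf 1\in[0,2\Lambda]^n\qquad\text{for all }x\in\square_z,\ e\in\Phi.$$

Here $\mathbf 1$ is the all-ones vector. With $u=x'-z'\in[0,1)^n$,

$$\varphi(x'-Mx-Fe)=\varphi(z'-Mx-Fe)\,\chi(u)\,e^{u^\top t(x,e)},$$

where $\chi(u)=\exp\big(-\tfrac12u^\top\Sigma^{-1}u+u^\top(\Sigma^{-1}(Mz-z')-\Lambda\mathbf 1)\big)$. Expand $e^{u^\top t}=\sum_{\alpha\in\mathbb N^n}u^\alpha t^\alpha/\alpha!$ and substitute in (3). This gives

$$\kappa_s(x,x')=\sum_\alpha U_\alpha(x)V_\alpha(x'),\qquad 0\le U_\alpha(x)V_\alpha(x')\le\frac{(2\Lambda)^{|\alpha|}}{\alpha!}\kappa_s(x,x')\lesssim2^{-|\alpha|}\kappa_s(x,x').\tag{6}$$

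Here $V_\alpha(x')=u^\alpha\chi(u)$, and $U_\alpha$ is the integral (3) with its first factor replaced by $\varphi(z'-Mx-Fe_{s-1})\,t(x,e_{s-1})^\alpha/\alpha!$. We suppress the dependence on $s,z,z'$.

Next, consider the dyadic cubes of a common level in $\mathbb R^{d_j}$ that contain the blocks $x'^{(j)}$ and $x^{(j)}$. Let $l_j(x,x')$ be the least level at which their Minkowski difference misses $\partial\Phi_j$. It is finite unless $x'^{(j)}-x^{(j)}\in\partial\Phi_j$. At this level the difference set, being convex, lies entirely inside or entirely outside $\Phi_j$. Looking at the preceding level shows that

$$l_j(x,x')\ge1\ \Longrightarrow\ \operatorname{dist}\big(x'^{(j)}-x^{(j)},\partial\Phi_j\big)\lesssim2^{-l_j(x,x')}.\tag{7}$$

A *component* is a tuple $c=(s,z,z',\alpha,l,I)$. Here $s\in\mathbb N_{[1,\bar k]}$, $l=(l_j)_j$ is a vector of levels, and $I=\prod_jI_j\subseteq\square_{z'}$ is a product of dyadic cubes of these levels. For fixed $x$, the statement "$l(x,x')=l$ and $x'-x\in E_s$" holds either for all $x'\in I$ or for none. Let $S_c$ be the set of $x\in\square_z$ for which it holds. Define

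$$a_c(x)=\mathbf 1_{S_c}(x)\,U_\alpha(x)\int_IV_\alpha(x')\,dx',$$

and let $\nu_c$ be the probability measure on $I\times\{s\}$ with density proportional to $V_\alpha$. The *type* of $c$ is $(s,z,z',\alpha,l)$.

**Proposition 4.1.** *For every $x$, we have $T(x,\cdot)=\sum_ca_c(x)\nu_c$. For $x\in\square_z$, the components of type $(s,z,z',\alpha,l)$ satisfy*

$$\sum_Ia_c(x)\lesssim2^{-|l|-|\alpha|}\,e^{-|z'-Mz|^2/C}.\tag{8}$$

*Proof.* Almost every $x'$ determines exactly one triple $(z',l,I)$, so the identity follows from (6). The sum in (8) is the integral of $U_\alpha(x)V_\alpha(x')$ over a subset of $\{x'\in\square_{z'}:l(x,x')=l\}$. By (7), this set has volume $\lesssim2^{-|l|}$. Now apply (6) and (4). ∎

### 4.2 Constructing the IMC

Define $\operatorname{size}(c)=|z|+|z'|+|\alpha|+|l|$. For components $c,c'$ with levels $l,l'$, put

$$p=\sum_{j\in J}\max(l_j,l'_j),\qquad r=\operatorname{size}(c)+\operatorname{size}(c')-p,\qquad \operatorname{cost}(c,c')=p+\theta r,\qquad\theta=1-\frac1{2d}.\tag{9}$$

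Let $c_*=(\bar k,0,0,0,0,\square_0)$, which has size zero, and write $\operatorname{cost}(c)=\operatorname{cost}(c_*,c)$. Since $\operatorname{cost}(c,c')=\theta(\operatorname{size}(c)+\operatorname{size}(c'))+(1-\theta)p$, we have

$$\operatorname{cost}(c,c')\ge\max\{\operatorname{cost}(c),\operatorname{cost}(c')\},\qquad \operatorname{cost}(c)\ge\tfrac12\operatorname{size}(c).\tag{10}$$

Fix an integer $H\ge1$. We first define a finite Markov chain with transition matrix $P$, whose states we call *nodes*. Its edges will be the states of the IMC.

**Active nodes.** These are the components with $\operatorname{cost}(c)\le H$, together with a start node $v_0$. For the start node, $\nu_{v_0}$ is the Dirac measure at $y_0$, and $\operatorname{cost}(v_0,c)=\operatorname{cost}(c)$. From an active node $v$, set

$$P(v,c)=\nu_v(a_c)\qquad\text{if }\operatorname{cost}(v,c)\le H.$$

What remains is the measure $\sum_{c:\operatorname{cost}(v,c)>H}\nu_v(a_c)\nu_c$. Its mass is sent to a recovery node. Let $\bar\mu(v)$ be the mean of $\|x\|$ under this measure after normalization.

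**Recovery nodes.** If $M$ is not Schur, there is one absorbing recovery node $o_0$. If $M$ is Schur, put

$$\lambda_1=\frac{1+\lambda}2,\qquad\rho_0=\frac{2\,\mathrm E[Z]}{1-\lambda},\qquad\rho_k=\lambda_1^{-k}\rho_0.$$

By (4), we can fix $\beta\in(0,1-\lambda_1]$ such that

$$T(x,\cdot)\ge2\beta\,\nu_{c_*}\qquad\text{whenever }\|x\|\le2\rho_0.\tag{11}$$

The remaining mass of $v$ goes to the node $o_{k(v)}$, where $k(v)$ is the least $k\ge0$ with $\rho_k\ge\bar\mu(v)$. Further,

$$P(o_k,o_{k-1})=1\quad(k\ge1),\qquad P(o_0,c_*)=\beta,\qquad P(o_0,o_0)=1-\beta.$$

We include all indices up to the largest $k(v)$ that occurs for any initial state in $X$. The node $o_k$ records only that the conditional mean of $\|x\|$ is at most $\rho_k$.

**The IMC.** The states of $\mathrm S_H$ are $q_0$ and all pairs $(v,v')$ with $v\ne v_0$ and $P(v,v')>0$. Its transition probabilities are

$$q_0\to(v,v'):\ \ P(v_0,v)P(v,v'),\qquad\qquad (v,v')\to(v',v''):\ \ P(v',v'').$$

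These are exact values, so $\check P=\hat P$. The state $q_0$ is labelled with the Dirac measure at $y_0$. A pair of components is a measure state, with

$$\nu_{(c,c')}(dy)=\frac{a_{c'}(x)\,\nu_c(dy)}{P(c,c')},\qquad y=(x,s).\tag{12}$$

Every pair containing a recovery node is a set state with label $\mathbb R^n\times\mathbb N_{[1,\bar k]}$. The construction depends neither on the reward nor on the horizon. Only the label and the outgoing probabilities of $q_0$ depend on $y_0$.

### 4.3 Bounds on Rewards and Their Gap

**Theorem 4.2.** *Let Assumption 1 hold and let $X$ be compact. For every sufficiently large $m$ there is an $H$ such that $\mathrm S_H$ has at most $m$ states and the following holds. For every $y_0\in X\times\mathbb N_{[0,\bar k]}$, every $N$ and every bounded Borel $g:Q^{N+1}\to\mathbb R$, the bounds (1) hold, and their gap is at most*

$$C_N\,\delta(m)\sum_{i=1}^N\Delta_i(g).$$

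*The constant $C_N$ depends only on the system, $X$ and $N$. If $M$ is Schur, it can be taken independent of $N$.*

*Proof Sketch.* We couple the sampling behaviour with $\mathrm S_H$. Given the abstract path, the samples at measure states are independent with laws (12), so only visits to set states contribute to the gap. There are $O(H^{b-1}2^{dH})$ states, and a set state is occupied with probability $O(H^{b-1}2^{-H})$. The complete argument is in Appendix 8.1. ∎

**Corollary 4.3.** *If in addition $M$ is Schur, the gap for $g_{\mathrm{avg},N}$ is $\lesssim R_{\max}\delta(m)$ for all $N$. The long-run average $\lim_N\mathrm E^{y_0}[g_{\mathrm{avg},N}]$ exists and lies between the long-run averages of $\underline R$ and $\overline R$ on $\mathrm S_H$, which differ by $\lesssim R_{\max}\delta(m)$.*

*Proof.* Here $\sum_i\Delta_i\le R_{\max}$. Expected averages of a finite Markov chain converge, so their limits enclose the lower and upper limits of the true average. Letting $m\to\infty$ shows that these coincide. ∎

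**Remark 1.** For the IMC of [1] with $m$ states, take $N=1$, $\gamma=1$, and the $n$ cumulative rewards obtained by clipping one coordinate of $x$ to $[0,1]$. The true one-step distribution is feasible, and by (4) its density is bounded below on $[0,1]^n\times\{\bar k\}$. Let $\mathrm{vol}_q$ be the volume of the part of this cube covered by the state $q$. The coordinate widths of that part sum to at least $\mathrm{vol}_q^{1/n}$. Hence the $n$ gaps have sum $\gtrsim\sum_q\mathrm{vol}_q^{1+1/n}\ge m^{-1/n}$. For the trigger of [1], Theorem 4.2 therefore gains a power of $m$ whenever $n\ge2$.

Moreover, the absorbing state of [1] can be reached from every state. As $N\to\infty$, the bounds of [1] on average rewards thus tend to the extreme values of $R$ assigned to that state.

### 4.4 Optimality

**Theorem 4.4.** *Let Assumption 1 hold, let $\bar k\ge2$, and fix $y_0$. Consider any labelled IMC with $m\ge2$ states.*

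*(a) If it is sound for all Borel functions $g(y_1,y_2)$ with values in $[0,1]$, then its gap is $\gtrsim\delta(m)$ for one of them.*

*(b) Let $d=1$. If it is sound for all functions $R(y_1)R(y_2)$ with Borel $R:Q\to[0,1]$, then its gap is $\gtrsim1/m$ for one of them.*

*Proof.* See Appendix 8.2. ∎

The functions in (b) are the multiplicative rewards of horizon two, without the known factor $R(y_0)$. So restricting attention to the reward types of [1] can save at most a logarithmic factor. Both parts are worst-case statements, and particular rewards may admit faster rates.

**Proposition 4.5.** *Let Assumption 1 hold, suppose that $M$ is not Schur, and fix $y_0$. If a labelled IMC is sound for all average rewards with $R_{\max}=1$ and all horizons, then one of these has gap at least $1/5$.*

*Proof.* See Appendix 8.3. ∎

## 5 Computing the Transition Probabilities and the Bounds

The matrix $P$ has $O(m)$ nonzero entries. For the trigger of [1], (7) shows that each $S_c$ is a union of a bounded number of hyperrectangles. Each $P(c,c')$ is then obtained from a bounded number of integrals over hyperrectangles of dimension at most $\bar kn$. The integrands are polynomials multiplied by exponentials of quadratics, and no optimization is involved.

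Theorem 4.2 refers to the exact values. Enclosing the transition probabilities of $\mathrm S_H$ in intervals preserves soundness, as does replacing $k(v)$ by a larger index.

Value iteration can be run on the nodes. For the lower bound on a cumulative reward, set $G_{N+1}=0$ and

$$G_i(v)=\sum_{v'}P(v,v')\big(\underline R(v,v')+\gamma\,G_{i+1}(v')\big).$$

The bound is $R(y_0)+\gamma\sum_vP(v_0,v)G_1(v)$. The other bounds are analogous, and each step takes $O(m)$ arithmetic operations. A state-dependent reward must be integrated against the measures (12), whereas in [1] it is minimized and maximized over cells. A reward that depends only on the intersampling time needs no integration.

## 6 Example

The system studied in [1, Section 6] has

$$A=\begin{bmatrix}-4&3\\-2&1\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix},\qquad K=\begin{bmatrix}-2&3\end{bmatrix},\qquad B_w=2.5\,I_2,$$

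with $\bar k=3$ and checking period $h=0.006$. Here $e^{At}=e^{-t}(A+2I_2)-e^{-2t}(A+I_2)$. Computing the trace and determinant of $\int_0^he^{At}dt\,(A+BK)$ shows that $M$ has eigenvalues $3e^{-h}-2$ and $e^{-2h}$. Thus $M$ is Schur exactly when $h<\ln3$.

Corollary 4.3 therefore encloses the long-run average intersampling time in an interval of length $O((\log m)^2/m)$. The limiting interval from [1] is $[h,3h]$ for every partition. If the $\infty$-norm in the trigger is replaced by the Euclidean norm, the optimal worst-case rate in the sense of Theorem 4.4(a) drops to $m^{-1/2}$.

## 7 Conclusion

We have determined the best worst-case rate at which labelled IMCs can bound the sampling behaviour of stochastic linear PETC with threshold triggers. Its exponent is set by the largest block of coordinates tested together. For Schur stable loops, the same abstraction bounds long-run averages at the same rate.

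The results are asymptotic in $m$. The constants have not been optimized, and they may be very large in high dimension, for weak noise or for slow contraction. We have not implemented the construction, so its advantage at practical sizes remains to be assessed.

## 8 Appendix

### 8.1 Technical Lemmas and Proof of Theorem 4.2

Fix $(p,r)$ in (9). There are at most $(1+p)^{b-1}$ choices for the maxima $\max(l_j,l_j')$, $j\in J$, and at most $2^b$ ways to assign them to $c$ or $c'$. Apart from the intersampling times, all other integers in the two types are at most $r$ in absolute value. Hence there are $\lesssim(1+p)^{b-1}(1+r)^C$ pairs of types with given $(p,r)$.

We use the following estimates, with sums over nonnegative integers:

$$\sum_{p+\theta r\le H}(1+p)^{b-1}(1+r)^C\,2^{dp+(d-1)r}\lesssim H^{b-1}2^{dH},\tag{13}$$

$$\sum_{p+\theta r>H}(1+p)^{b-1}(1+r)^C\,2^{-p-r}\lesssim H^{b-1}2^{-H}.\tag{14}$$

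To prove them, sum over $p$ first. What remains is at most a constant times the right-hand side, multiplied by $\sum_r(1+r)^C2^{-r/2}$ in (13) and by $\sum_r(1+r)^C2^{-r/(2d)}$ in (14). Both series converge.

**Lemma 8.1.** *$\mathrm S_H$ has $\lesssim H^{b-1}2^{dH}$ states.*

*Proof.* A type contains $2^{\sum_jd_jl_j}\le2^{dp+(d-1)r}$ components $c$, where $(p,r)$ belongs to the pair $(c_*,c)$. So (13) bounds the number of active nodes, and with it the number of edges from active nodes to recovery nodes.

Now fix two types and count the pairs with $\nu_c(a_{c'})>0$. For such a pair, some point of $I$ lies in $S_{c'}$. In block $j$ there are $2^{d_jl_j}$ choices of $I_j$. If $l'_j=0$, there is one choice of $I'_j$. Otherwise (7) places $I'_j$ within distance $\lesssim2^{-\min(l_j,l'_j)}$ of a translate of $\partial\Phi_j$ determined by $I_j$. Comparing volumes leaves $\lesssim2^{d_jl'_j-\min(l_j,l'_j)}$ choices. The number of pairs is therefore

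$$\lesssim\prod_j2^{d_j\max(l_j,l'_j)+(d_j-1)\min(l_j,l'_j)}\le2^{dp+(d-1)r},$$

and (13) applies again.

It remains to count recovery nodes. By (10), an active node $v$ has $|x|\lesssim H$ under $\nu_v$. Also by (10), every transition into a cube $\square_{z'}$ with $|z'|=2H+1$ is discarded. By (4) with $s=\bar k$, the discarded mass is thus at least $e^{-CH^2}$. The mean norm of the next sample is $\lesssim H$ by (5). Hence $\bar\mu(v)\le e^{CH^2}$ and $k(v)\lesssim H^2\lesssim2^{dH}$. ∎

By Proposition 4.1, we can generate the sampling behaviour as follows. Given the past, draw $c_i$ with probabilities $a_c(x_{i-1})$, and then draw $y_i$ from $\nu_{c_i}$.

**Lemma 8.2.** *For every $i\ge1$ there is a constant $C_i$, independent of $H$ and of $x_0\in X$, such that*

$$\mathrm E\Big[(1+\|x_i\|+\|x_{i+1}\|)\,\mathbf 1\{\operatorname{cost}(c_i,c_{i+1})>H\}\Big]\le C_i\,H^{b-1}2^{-H}.$$

*If $M$ is Schur, the $C_i$ are bounded.*

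*Proof.* Fix two consecutive types, with cubes $z,z',z''$. By (8), their joint probability is

$$\lesssim\mathbb P(x_{i-1}\in\square_z)\,2^{-|l|-|l'|-|\alpha|-|\alpha'|}\,e^{-(|z'-Mz|^2+|z''-Mz'|^2)/C}.$$

We have $|z|+2|z'|+|z''|\lesssim|z|+|z'-Mz|+|z''-Mz'|$. So the last factor is $\lesssim e^{C|z|}2^{-|z|-2|z'|-|z''|}$, and the probability is $\lesssim\mathrm E[e^{C\|x_{i-1}\|}]\,2^{-p-r}$. On this event $1+\|x_i\|+\|x_{i+1}\|\lesssim1+r$. Summing with (14) gives the claim with $C_i\lesssim\sup_{x_0\in X}\mathrm E[e^{C\|x_{i-1}\|}]$.

By (5), $\|x_i\|\le\lambda^i\|x_0\|+\sum_{t<i}\lambda^{i-1-t}Z_t$, so these moments are finite. If $\lambda<1$, Jensen's inequality bounds them by $e^{C\|x_0\|}\,\mathrm E[e^{CZ/(1-\lambda)}]$ for all $i$. ∎

**Lemma 8.3.** *The process $(c_i,y_i)$ can be coupled with a Markov chain $(v_i)$ with transition matrix $P$ so that, conditionally on $v_0,\dots,v_i$, the following hold.*

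1. *If $v_i$ is active, the law $\mu_i$ of $y_i$ is $\nu_{v_i}$. If $M$ is Schur and $v_i=o_k$, then $\mu_i(\|x\|)\le\rho_k$.*
2. *Consider the samples $y_t$, $1\le t<i$, for which $v_t$ and $v_{t+1}$ are both components. These samples and $y_i$ are mutually independent, and each such $y_t$ has law $\nu_{(v_t,v_{t+1})}$.*

*Proof.* We construct $v_{i+1}$ and prove the claims by induction. They are trivial for $i=0$.

*Case 1: $v_i$ is active.* Put $v_{i+1}=c_{i+1}$ if $\operatorname{cost}(v_i,c_{i+1})\le H$. Otherwise move to the recovery node assigned to $v_i$. The conditional law of $(y_i,c_{i+1},y_{i+1})$ is

$$\nu_{v_i}(dy)\,a_c(x)\,\nu_c(dy').$$

So the transition probabilities are those of $P$. Given a retained $c$, the samples $y_i$ and $y_{i+1}$ are independent, with the required laws. Given a move to recovery, the mean of $\|x_{i+1}\|$ is $\bar\mu(v_i)$, which is at most $\rho_{k(v_i)}$ in the Schur case.

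If $M$ is not Schur, the chain stays at $o_0$ once it is there. The next two cases concern Schur $M$.

*Case 2: $v_i=o_k$ with $k\ge1$.* Put $v_{i+1}=o_{k-1}$. By (5), the new mean is at most $\lambda\rho_k+\mathrm E[Z]\le\lambda_1\rho_k=\rho_{k-1}$.

*Case 3: $v_i=o_0$.* Markov's inequality gives $\mu_i(\|x\|\le2\rho_0)\ge1/2$. By (11), the law $\mu_iT$ of $y_{i+1}$ then dominates $\beta\nu_{c_*}$. After drawing $y_{i+1}$, use fresh randomness to put $v_{i+1}=c_*$ with probability

$$\beta\,\frac{d\nu_{c_*}}{d(\mu_iT)}(y_{i+1}),$$

and $v_{i+1}=o_0$ otherwise. The first outcome has probability $\beta$ and leaves $y_{i+1}$ with law $\nu_{c_*}$. Under the second, the mean of $\|x_{i+1}\|$ is at most $\lambda_1\rho_0/(1-\beta)\le\rho_0$.

In every case, $(y_{i+1},v_{i+1})$ is generated from $y_i$, the node history and fresh randomness. Given the node history, the earlier samples in claim 2 are therefore independent of $(y_i,y_{i+1},v_{i+1})$. Conditioning on $v_{i+1}$ preserves their joint law and their independence from $(y_i,y_{i+1})$. Together with Case 1, this proves claim 2. ∎

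**Proof of Theorem 4.2.** Put $q_i=(v_i,v_{i+1})$ for $i\ge1$. Then $(q_i)$ is distributed as a path of $\mathrm S_H$. Applying Lemma 8.3 at time $N+1$ gives

$$\underline g(q_0,\dots,q_N)\le\mathrm E[g(\omega)\mid q_0,\dots,q_N]\le\overline g(q_0,\dots,q_N).$$

Taking expectations proves (1). Changing the entries at set states one at a time shows that

$$\overline g-\underline g\le\sum_{i=1}^N\Delta_i(g)\,\mathbf 1\{v_i\text{ or }v_{i+1}\text{ is a recovery node}\}.\tag{15}$$

Let $\mathcal E_t$ be the event that $v_{t-1}$ is active and $v_t$ is not. For $t\ge2$, an active $v_{t-1}$ equals $c_{t-1}$ or $c_*$. By (10), $\mathcal E_t$ then implies $\operatorname{cost}(c_{t-1},c_t)>H$. Likewise, $\mathcal E_1$ implies $\operatorname{cost}(c_1,c_2)>H$. Lemma 8.2 yields

$$\mathrm E\big[(1+\|x_t\|)\mathbf 1_{\mathcal E_t}\big]\le C'_t\,H^{b-1}2^{-H},\tag{16}$$

with bounded $C'_t$ if $M$ is Schur. For general $M$, a union bound over $t\le N+1$ shows that each event in (15) has probability at most $C_NH^{b-1}2^{-H}$.

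Now let $M$ be Schur. After entering $o_k$, the chain stays among the recovery nodes for $u$ further steps with probability at most

$$(1-\beta)^{u-k}\le(1-\beta)^u\rho_k/\rho_0,$$

where we used $1-\beta\ge\lambda_1$. Minimality of $k(v)$ and $\lambda_1\ge1/2$ give $\rho_{k(v)}\le\rho_0+2\bar\mu(v)$. Moreover, $\bar\mu(v_{t-1})$ is the mean of $\|x_t\|$ given $v_{t-1}$ and $\mathcal E_t$. Summing over the last time of entry, we obtain

$$\mathbb P(v_i\text{ is a recovery node})\le\sum_{t=1}^i(1-\beta)^{i-t}\,\mathrm E\Big[\Big(1+\frac{2\|x_t\|}{\rho_0}\Big)\mathbf 1_{\mathcal E_t}\Big]\lesssim H^{b-1}2^{-H},$$

uniformly in $i$, by (16).

Finally, take the largest $H$ for which the bound of Lemma 8.1 is at most $m$. Then $m\asymp H^{b-1}2^{dH}$ and $H\asymp\log m$, so $H^{b-1}2^{-H}\asymp\delta(m)$. ∎

### 8.2 Proof of Theorem 4.4

A kernel has *rank at most $m$* if it is a sum of $m$ products $u(x)v(x')$. Let $\operatorname{err}_m(f)$ be the $L^2$-distance from $f$ to such kernels. By the Schmidt (Eckart–Young) theorem, $\operatorname{err}_m(f)^2$ is the sum of the squared singular values of $f$ with the $m$ largest omitted.

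**Lemma 8.4.** *Let $\Omega=\prod_j[0,4\epsilon_j)^{d_j}$ and $\Omega'=\prod_j[-4\epsilon_j,8\epsilon_j)^{d_j}$. On $\Omega\times\Omega'$, the kernel*

$$f(x,x')=\kappa_{\bar k}(x_0,x)\,\varphi(x'-Mx)\,\big(1-\mathbf 1_\Phi(x'-x)\big)$$

*satisfies $\operatorname{err}_m(f)^2\gtrsim\delta(m)$.*

*Proof.* We first show that $f_0=1-\mathbf 1_\Phi(x'-x)$ satisfies

$$\operatorname{err}_m(f_0)^2\asymp\delta(m).\tag{17}$$

Adding a constant changes the rank by at most one, so it suffices to treat $\mathbf 1_\Phi(x'-x)$. By the classical Bessel asymptotics [17, Ch. IV], the Fourier transform of $\mathbf 1_{\Phi_j}$ is, for large $\xi$, a nonzero constant times

$$|\xi|_2^{-(d_j+1)/2}\Big(\cos\big(\epsilon_j|\xi|_2-(d_j+1)\pi/4\big)+O(1/|\xi|_2)\Big).\tag{18}$$

Group the integer frequencies $k=(k^{(j)})_j$ into shells indexed by $l$, with $2^{l_j}\le|k^{(j)}|_2<2^{l_j+1}$. The value $k^{(j)}=0$ is assigned to $l_j=0$. A shell contains $\asymp2^{\sum_jd_jl_j}$ frequencies.

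*Upper bound in (17).* Periodize $\mathbf 1_\Phi$ with period $16\epsilon_j$ in block $j$. This does not change the kernel on $\Omega\times\Omega'$. By (18), the squared Fourier coefficients in shell $l$ have sum $\lesssim2^{-|l|}$. Put $p=\sum_{j\in J}l_j$ and $r=|l|-p$, and keep the shells with $p+\theta r\le H$. By (13) and (14), this gives rank $\lesssim H^{b-1}2^{dH}$ and squared error $\lesssim H^{b-1}2^{-H}$.

*Lower bound in (17).* Fold the variable $x'$ onto $\Omega$ by summing over the $3^n$ translates of $\Omega$ that tile $\Omega'$. This does not increase rank, and it multiplies $L^2$-norms by at most $3^{n/2}$. Our kernel becomes convolution with $\mathbf 1_\Phi$ on the torus with periods $4\epsilon_j$. Its singular values are the moduli of the Fourier transform at $\xi^{(j)}=\pi k^{(j)}/(2\epsilon_j)$.

Suppose that the first coordinate of $k^{(j)}\ne0$ is at least $|k^{(j)}|_2/2$. Increasing this coordinate by one raises the phase in (18) by an amount in $[\pi/4,\pi/2]$. So at one of the two frequencies the cosine has modulus at least $\sin(\pi/8)$. Hence there is an $l_0$ such that, whenever all $l_j\ge l_0$, a fixed positive fraction of the frequencies in the shell have squared singular value $\gtrsim2^{-\sum_j(d_j+1)l_j}$.

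Among these shells, take those with $l_j=l_0$ for $j\notin J$ and $\sum_{j\in J}l_j=H$. For large $H$ they supply $\gtrsim H^{b-1}2^{dH}$ singular values with square $\gtrsim2^{-(d+1)H}$. Choose $H$ so that this lower bound on their number is at least $2m$ and is $\lesssim m$. Omitting $m$ of them leaves a sum $\gtrsim H^{b-1}2^{-H}\asymp\delta(m)$. This proves (17).

*Passing from $f_0$ to $f$.* The factor $w=\kappa_{\bar k}(x_0,x)\varphi(x'-Mx)$ has the form $u(x)v(x')\exp(x'^\top\Sigma^{-1}Mx)$, with $u,v$ continuous and positive. Expanding the exponential writes each of $w$ and $1/w$ as a series whose $t$-th term has rank at most $(t+1)^n$ and supremum at most $C^{t+1}/t!$. Rank is submultiplicative under pointwise products. So for any kernel $f_1$ and integers $m_t\ge0$ with $m'=\sum_t(t+1)^nm_t<\infty$,

$$\operatorname{err}_{m'}(w^{\pm1}f_1)\le\sum_{t\ge0}\frac{C^{t+1}}{t!}\operatorname{err}_{m_t}(f_1).\tag{19}$$

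Apply (19) to $f=wf_0$ with $m_t=\lfloor2^{-t}m\rfloor$. Then $m'\lesssim m$ and $\delta(m_t)\lesssim2^t\delta(m)$. With (17), it follows that $\operatorname{err}_m(f)^2\lesssim\delta(m)$ for all $m$.

Next apply (19) to $f_0=f/w$, with $m_t=m$ for $t\le L$ and $m_t=\lfloor2^{-t}m\rfloor$ for $t>L$. Here $m\le m'\lesssim L^{n+1}m$. By (17) and the upper bound just proved,

$$L^{-(n+1)/2}\sqrt{\delta(m)}\lesssim\operatorname{err}_m(f)+\sqrt{\delta(m)}\sum_{t>L}\frac{(2C)^t}{t!},$$

with constants independent of $L$ and $m$. The tail sum decreases faster than any power of $L$. For a large fixed $L$ it can be absorbed into the left-hand side. ∎

**Proof of Theorem 4.4.** Let $\eta$ be the supremum of the gaps over the functions in question, and let $\mu$ be the law of $(y_1,y_2)$. The laws $\sigma$ of $(q_1,q_2)$ produced by adversaries form a polytope. It is described by the interval constraints on the first marginal $\sigma(q)$ and by

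$$\check P(q,q')\sigma(q)\le\sigma(q,q')\le\hat P(q,q')\sigma(q).$$

Define $\mu_\sigma=\sum\sigma(q,q')\,\nu_q\otimes\nu_{q'}$, where the sum runs over pairs of measure states.

*Set states are rare.* Choose two distinct points in the label of each set state. Give each chosen point the reward $1/2$ or $1$, independently and uniformly, and let $R=1$ elsewhere. If $q_1$ or $q_2$ is a set state whose two points have different rewards, then $\overline g-\underline g\ge1/4$ for $g=R(y_1)R(y_2)$. The gap is at least $\mathrm E_\sigma[\overline g-\underline g]$. Averaging over the random rewards gives, for every $\sigma$,

$$1-\mu_\sigma(Q^2)\le8\eta.\tag{20}$$

*Part (a).* For $0\le g\le1$ we have $\mu_\sigma(g)\le\mathrm E_\sigma[\underline g]$. Soundness therefore gives

$$\sup_g\min_\sigma\big(\mu_\sigma(g)-\mu(g)\big)\le0.$$

Fan's minimax theorem [18] allows the two operations to be exchanged for a bi-affine function on a product of convex sets, when the minimizing variable ranges over a compact set on which the function is continuous. Hence some $\sigma$ satisfies $\mu_\sigma\le\mu$ as measures.

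Restrict both measures to $(\Omega\times\{\bar k\})\times(\Omega'\times\{1\})$. As $\bar k\ge2$, the density of $\mu$ there is the kernel $f$ of Lemma 8.4. Grouping terms by $q$ writes $\mu_\sigma$ as a sum of at most $m$ product measures, each dominated by $\mu$. So it has a density $f_\sigma$ of rank at most $m$, with $0\le f_\sigma\le f$. By Lemma 8.4 and (20),

$$\delta(m)\lesssim\|f-f_\sigma\|_{L^2}^2\le\|f\|_{L^\infty}\|f-f_\sigma\|_{L^1}\lesssim\eta.$$

*Part (b).* Fix any $\sigma$. For $g=R\otimes R$, both $\mu(g)$ and $\mathrm E_\sigma[\underline g]$ lie in the interval given by (1). With (20), this yields $|(\mu-\mu_\sigma)(R\otimes R)|\le9\eta$. Polarizing, and splitting into positive and negative parts, we get

$$|(\mu-\mu_\sigma)(u\otimes v+v\otimes u)|\lesssim\eta\qquad\text{for all Borel }u,v\text{ with }|u|,|v|\le1.\tag{21}$$

Rescale the coordinates so that $\Phi=[-1,1]^n$. In the rest of this proof, $x^1$ is the first coordinate of $x$. Choose a cube $\Gamma'=a+[0,1]^n$ disjoint from $x_0+\Phi$, and let $\Gamma$ be its translate by $-1$ in the first coordinate. For $x\in\Gamma$ and $x'\in\Gamma'$, we have $x'-x\notin\Phi$ exactly when $x'^1>x^1+1$.

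Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $|\psi''|\le1$. For an integer $L\ge2m$ and $\xi\in[-1,1]^L$, put

$$\Psi(t)=\sum_{i=0}^{L-1}\xi_i\,\psi\big(L(t-a^1)-i\big),\qquad v(x,s)=L^{-2}\Psi''(x^1)\,\mathbf 1_{\Gamma'\times\{1\}}(x,s).$$

Requiring $\nu_q(v)=0$ for all measure states imposes at most $m$ homogeneous linear constraints on $\xi$. Take a vertex of the resulting polytope. At least $L-m\ge L/2$ of its coordinates are $\pm1$, so $\int|\Psi'|\gtrsim L$.

For $x\in\Gamma$, let $Y(x,t)$ be the integral of $\varphi(x'-Mx)$ over the section $\{x'\in\Gamma':x'^1=t\}$; for $n=1$ it is the value of $\varphi(t-Mx)$. This function is smooth and positive. Two integrations by parts give

$$Tv(x)=L^{-2}\int_{x^1+1}^{a^1+1}\Psi''(t)\,Y(x,t)\,dt=-L^{-2}\Psi'(x^1+1)\,Y(x,x^1+1)+O(L^{-2}).$$

Let $u$ be the sign of $Tv$ on $\Gamma\times\{\bar k\}$, and zero elsewhere. Then

$$\mu(u\otimes v)=\int_\Gamma\kappa_{\bar k}(x_0,x)\,|Tv(x)|\,dx\ge\frac1{CL}-\frac C{L^2}.$$

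On the other hand,

$$\mu(v\otimes u)=L^{-2}\int_{\Gamma'}\Psi''(x^1)\,\varphi(x-Mx_0)\int_\Gamma\kappa_{\bar k}(x,x')\,u(x',\bar k)\,dx'\,dx.$$

The factor multiplying $\Psi''$ has bounded second derivatives, uniformly in $u$. Two integrations by parts show that this expression is $O(L^{-2})$. The $\mu_\sigma$-terms in (21) vanish by the choice of $\xi$. Taking $L=\max(2m,L_0)$ for a large constant $L_0$ gives $\eta\gtrsim1/m$. ∎

### 8.3 Proof of Proposition 4.5

We use three standard facts [19, Chs. 10 and 12].

- An irreducible chain has at most one invariant probability measure.
- The mean return time to a set, integrated over that set against an invariant probability measure, is at most one (Kac).
- If a Feller chain on $\mathbb R^n$ has no invariant probability measure, the expected fraction of time spent in any compact set tends to zero.

The chain $(x_i)$ is Feller by (3), (4) and dominated convergence. It is irreducible because $\kappa_{\bar k}>0$. We claim that it has no invariant probability measure.

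If $1$ is an eigenvalue of $M$, then $Dv=0$ for some real $v\ne0$, and the chain commutes with translation by $v$. By uniqueness, an invariant probability measure would be invariant under this translation, which is impossible.

Otherwise $D$ is invertible. Take a nonzero linear map $u:\mathbb R^n\to\mathbb C$ with $u(Mx)=\vartheta u(x)$ and $|\vartheta|\ge1$. We find a ball $\mathcal B$, and a nonempty open set outside it from which the mean hitting time of $\mathcal B$ is infinite.

- If $|\vartheta|>1$, then (5) gives $|u(x_i)|\ge|\vartheta|^i\big(|u(x_0)|-C\sum_t|\vartheta|^{-t}Z_t\big)$. The series has finite mean. So when $|u(x_0)|$ is large, the chain avoids the unit ball forever with positive probability.
- If $|\vartheta|=1$, let $V(x)=(1+|u(x)|^2)^{1/2}$, so that $V(Mx)=V(x)$. As a function of $u$, it has Hessian at least $(1+|u|^2)^{-3/2}$ times the identity. Hence $\mathrm E[V(Mx+w_1)]-V(x)\gtrsim(1+|x|)^{-3}$. The next sample differs from $Mx+w_1$ only if $Dx+w_1\in\Phi$, which has probability $\lesssim e^{-|x|^2/C}$. Since $V$ is Lipschitz, (5) and the Cauchy–Schwarz inequality show that $V$ has nonnegative drift outside some ball $\mathcal B$. Its increments have bounded conditional absolute mean. By optional stopping, the hitting time of $\mathcal B$ has infinite mean whenever $V(x_0)>\sup_{\mathcal B}V$.

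From each point of $\mathcal B$, the open set is reached in one step with positive probability. So all mean return times to $\mathcal B$ are infinite. An invariant probability measure would give $\mathcal B$ positive mass, contradicting Kac's inequality. This proves the claim.

Now fix a stationary adversary, and let $a$ be its long-run expected fraction of time in measure states. Choose a compact set to which every $\nu_q$ gives mass at least $1/2$, and let $R$ be its indicator. The true average tends to zero, so by soundness the lower bound does too. The gap therefore has lower limit at least $a/2$.

Alternatively, choose two points in each set label and give them independent uniform rewards in $\{0,1\}$, with $R=0$ elsewhere. For some outcome, the gap has lower limit at least $(1-a)/2$. One of the two numbers is at least $1/4$, so some finite horizon has gap at least $1/5$. ∎

## References

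[1] G. Delimpaltadakis, L. Laurenti and M. Mazo Jr., "Formal analysis of the sampling behaviour of stochastic event-triggered control," arXiv:2202.10178, 2022.

[2] G. Delimpaltadakis, L. Laurenti and M. Mazo Jr., "Abstracting the sampling behaviour of stochastic linear periodic event-triggered control systems," arXiv:2103.13839, 2021.

[3] K. J. Åström and B. Bernhardsson, "Comparison of Riemann and Lebesgue sampling for first order stochastic systems," *IEEE Conference on Decision and Control*, 2002.

[4] B. Demirel, V. Gupta, D. E. Quevedo and M. Johansson, "On the trade-off between communication and control cost in event-triggered dead-beat control," *IEEE Transactions on Automatic Control*, 2017.

[5] G. Gleizer and M. Mazo Jr., "Computing the average inter-sample time of event-triggered control using quantitative automata," arXiv:2109.14391, 2021.

[6] S. Esmaeil Zadeh Soudjani and A. Abate, "Quantitative approximation of the probability distribution of a Markov process by formal abstractions," arXiv:1504.00039, 2015.

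[7] I. Gracia and M. Lahijanian, "On the optimality of uncertain MDP abstractions," arXiv:2604.13377, 2026.

[8] F. B. Mathiesen, S. Haesaert and L. Laurenti, "Scalable control synthesis for stochastic systems via structural IMDP abstractions," arXiv:2411.11803, 2024.

[9] E. Figueiredo, A. Patane, M. Lahijanian and L. Laurenti, "Uncertainty propagation in stochastic systems via mixture models with error quantification," arXiv:2403.15626, 2024.

[10] G. Delimpaltadakis and G. Gleizer, "An information theory of finite abstractions and their fundamental scalability limits," arXiv:2512.03977, 2025.

[11] A. Bahari Kordabad, R. Majumdar, V. R. Sathiyanarayana and S. Soudjani, "Complete certificates for long-run average costs," arXiv:2611.36435, 2026.

[12] C. T. Li and A. El Gamal, "Distributed simulation of continuous random variables," arXiv:1601.05875, 2016.

[13] H.-J. Bungartz and M. Griebel, "Sparse grids," *Acta Numerica* 13, 2004.

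[14] V. N. Temlyakov, "Estimates of the best bilinear approximations of functions of two variables and some of their applications," *Mathematics of the USSR-Sbornik* 62, 1989.

[15] L. C. G. Rogers and J. W. Pitman, "Markov functions," *Annals of Probability* 9, 1981.

[16] E. Nummelin, "A splitting technique for Harris recurrent Markov chains," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 43, 1978.

[17] E. M. Stein and G. Weiss, *Introduction to Fourier Analysis on Euclidean Spaces*, Princeton University Press, 1971.

[18] K. Fan, "Minimax theorems," *Proceedings of the National Academy of Sciences* 39, 1953.

[19] S. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, 2nd ed., Cambridge University Press, 2009.
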